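\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\H}{\mathcal H}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\bT}{\mathbf T}
\newcommand{\bF}{\mathbf F}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Fix}{Fix}

\title{Lifted Stochastic Krasnoselskii-Mann Iterations:\\ The Exact Trade-Off between Memory and Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent For an expectation of nonexpansive operators with finite variance at one fixed point, Cortild, Cartis and Peypouquet showed that $K$ Stochastic Krasnoselskii-Mann iterations give a residual of order $K^{-1/4}$ at a random iterate. We determine how much is gained by running the same iterations on a lifted operator. We consider linear liftings that store $r$ vectors, call the oracle once per iteration, keep every sampled operator nonexpansive, and return the next query point. If the coefficients, which stay constant during a run, may depend on the horizon, then the optimal worst-case root-mean-square residual has order $K^{-\frac12+\frac1{4r}}$, up to constants depending on $r$. The lower bound holds for all prescribed relaxation parameters, on affine problems in the plane with bounded additive noise. The last iterate of an explicit lifting attains it in every separable Hilbert space, with the variance bounded at one fixed point only. A lifting chosen independently of the horizon cannot improve on $K^{-1/4}$.

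\vspace{1em}\noindent\textbf{Keywords.} Krasnoselskii-Mann Iterations, Lifting, Lower Bounds, Variance-at-Solution Assumption, Stochastic Three-Operator Splitting.

\vspace{1em}\noindent\textbf{Mathematics Subject Classification.} 47J26, 65K10, 90C15, 90C60.
\end{abstract}

\section{Introduction}

Let $\H$ be a real separable Hilbert space, and let $T_\xi\colon\H\to\H$, with $\xi\sim\mathcal D$, be random nonexpansive operators. We study the problem
\[
    \text{Find $p\in\Fix(T)$, where $T=\E[T_\xi]$},
\]
and write $F_\xi=I-T_\xi$ and $F=I-T$. The Stochastic Krasnoselskii-Mann iterations read
\begin{equation}\tag{SKM}
    x_{k+1}=(1-\lambda_k)x_k+\lambda_kT_{\xi_k}x_k .
\end{equation}
Cortild, Cartis and Peypouquet \cite{CCP} analyzed them assuming only that $T_\xi p$ has finite variance at some $p\in\Fix(T)$. They bound the residual $\|Fx\|$ by $\mathcal O(K^{-1/4})$ at a random iterate and by $\mathcal O(K^{-1/6})$ at the last one.

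Their analysis applies to any method that can be written as SKM with nonexpansive samples, possibly on a larger space. We make the choice of this larger problem part of the algorithm. An \textit{$r$-fold lifting} consists of a matrix $G\in\R^{r\times r}$ and vectors $\alpha,\beta,v\in\R^r$ with
\[
    Gv=0\quad\text{and}\quad \alpha^\top v=1 .
\]
Matrices and vectors act on $z=(z^1,\ldots,z^r)\in\H^r$ blockwise, so that $\alpha^\top z=\sum_l\alpha_lz^l$, for instance. The lifted operators are
\[
    \bT_\xi=I-\bF_\xi,\qquad \bF_\xi z=Gz+\beta F_\xi(\alpha^\top z),
\]
and $\bT$, $\bF$ denote their expectations. The conditions on $v$ ensure that $vp\in\Fix(\bT)$ for every $p\in\Fix(T)$. We call the lifting \textit{nonexpansive} if, in every Hilbert space, $\bT_\xi$ is nonexpansive whenever $T_\xi$ is. Running SKM on $\bT_\xi$ gives Algorithm \ref{alg}.

\begin{algorithm}[H]
\renewcommand{\thealgorithm}{LSKM}
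\caption{(Lifted Stochastic Krasnoselskii-Mann)}\label{alg}
\begin{algorithmic}
\Require A lifting $(G,\alpha,\beta,v)$, a point $x_0\in\H$, parameters $\lambda_k\in[0,1]$ chosen in advance.
\State Set $z_0=vx_0$
\For{$k=0,\ldots,K-1$}
    \State Sample $\xi_k\sim\mathcal D$ independently of the past
    \State Set $z_{k+1}=(1-\lambda_k)z_k+\lambda_k\bT_{\xi_k}z_k$
\EndFor
\State \Return $x_K=\alpha^\top z_K$
\end{algorithmic}
\end{algorithm}

The output is the point at which the oracle would be called next. Since $\lambda_k=0$ is allowed, runs shorter than $K$ are included.

\textbf{Motivation.} In \cite[Section 3.3]{CCP}, a lifting is used to remove the bias of Stochastic Three-Operator Splitting, and the lifted method inherits the rates of SKM. The same paper closes by asking how noise interacts with inertia, which is another way of storing an additional vector. This led us to ask whether additional vectors can improve the rate itself while every sampled operator remains nonexpansive, and by how much.

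\textbf{Contributions.} We determine the optimal rate of Algorithm \ref{alg} for every $r$.
\begin{enumerate}
    \item For every nonexpansive $r$-fold lifting and all relaxation parameters, both possibly depending on $K$, there is an affine problem in the plane, with unit variance and unit initial distance, on which
    \[
        \E\|Fx_K\|^2\ge c_rK^{-1+\frac1{2r}} .
    \]
    The constant $c_r>0$ depends on $r$ alone. The proof only needs a spectral condition that is weaker than nonexpansiveness.
    \item If the lifting does not depend on $K$, the lower bound improves to order $K^{-1/2}$, with a constant depending on the lifting. No fixed lifting therefore beats the random-iterate rate of \cite{CCP}.
    \item We construct a horizon-dependent nonexpansive lifting whose last iterate matches the first bound, up to a constant depending on $r$, under the assumptions of \cite{CCP}. Its parameters depend only on $K$ and $r$.
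\end{enumerate}
In this class, a root-mean-square residual $\varepsilon$ thus costs $\Theta(\varepsilon^{-2-\frac{2}{2r-1}})$ oracle calls. This is $\varepsilon^{-4}$ with one vector, $\varepsilon^{-8/3}$ with two, and $\varepsilon^{-12/5}$ with three.

\textbf{Comparison with Previous Works.} Lower bounds on lifting were introduced by Ryu \cite{Ryu} and extended in \cite{MT,MBG}. They count the vectors needed to encode a deterministic monotone inclusion, and do not concern rates. In terms of residual complexity, the following works are closest to ours.
\begin{itemize}
    \item Bravo and Cominetti \cite{BC} obtained the complexities $\mathcal O(\varepsilon^{-4})$ and $\mathcal O(\varepsilon^{-6})$ for SKM under uniformly bounded variance. Under that assumption, Tamizholi, Chandak and Singh \cite{TCS} improved the last-iterate complexity to $\tilde{\mathcal O}(\varepsilon^{-4})$, and proved this optimal up to logarithms for polynomially decaying parameters. Their lower bounds, like that of \cite{SA}, use slow rotations, and so does ours. These results correspond to $r=1$.
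    \item Other algorithms reach $\tilde{\mathcal O}(\varepsilon^{-2})$ under uniformly bounded variance, through recursive regularization \cite{AZ,CL} or inertia \cite{YJCCX}. This is optimal up to logarithms among all algorithms \cite{FSSSSW}, and we do not improve on it. Our lower bound shows that no nonexpansive lifting of bounded size reaches it.
    \item Characteristic polynomials give lower bounds for deterministic stationary methods with finite memory \cite{ASS,GPD}. In particular, \cite{GPD} proves a deterministic counterpart of our second contribution. Our setting adds noise and arbitrary relaxation parameters, and our first bound is uniform over the coefficients.
\end{itemize}
Table \ref{tab} collects these results. To our knowledge, the exponents for $r\ge2$ are new.

\begin{table}[H]
\centering
\caption{Oracle complexities. We write $\sigma^2<+\infty$ for a uniform variance bound and $\sigma_*^2<+\infty$ for a bound at one fixed point. All liftings are nonexpansive.}\label{tab}
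\small
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Reference}&\textbf{Algorithm}&\textbf{Assumption}&\textbf{Complexity}&\textbf{Iterate}\\
\hline
\cite{CCP}&SKM&$\sigma_*^2<+\infty$&$\mathcal O(\varepsilon^{-4})$&Random\\
\cite{CCP}&SKM&$\sigma_*^2<+\infty$&$\mathcal O(\varepsilon^{-6})$&Last\\
\cite{TCS}&SKM, polynomial $\lambda_k$&$\sigma^2<+\infty$&$\tilde\Theta(\varepsilon^{-4})$&Last\\
\cite{YJCCX}&Inertial KM&$\sigma^2<+\infty$&$\tilde{\mathcal O}(\varepsilon^{-2})$&Last\\
Thm \ref{thm:lower}&Any fixed lifting&$\sigma^2<+\infty$&$\Omega(\varepsilon^{-4})$&Last or random\\
Thm \ref{thm:lower}&Any tuned $r$-fold lifting&$\sigma^2<+\infty$&$\Omega(\varepsilon^{-2-2/(2r-1)})$&Last or random\\
Thm \ref{thm:upper}&A tuned $r$-fold lifting&$\sigma_*^2<+\infty$&$\mathcal O(\varepsilon^{-2-2/(2r-1)})$&Last\\
\hline
\end{tabular}
\end{table}

\textbf{Structure.} Section \ref{sec:results} states the assumptions and proves both bounds. Section \ref{sec:special} specializes them to anchoring, inertia and three-operator splitting. Appendix \ref{sec:aux} contains two estimates for integrals over circles.

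\section{Complexity Results}\label{sec:results}

After fixing the assumptions, we prove the lower bound. Its proof indicates where the eigenvalues of $G$ should be placed, and we then show that this placement is optimal.

\subsection{Assumptions}

The first assumption combines the two standing hypotheses of \cite{CCP}.

\begin{assumption}[Problem Assumption]\label{ass:problem}
Almost every $T_\xi$ is nonexpansive, and $\xi\mapsto T_\xi x$ is Bochner integrable for each $x\in\H$. There is a point $p\in\Fix(T)$ with $\E\|(T_\xi-T)p\|^2\le\sigma_*^2<+\infty$.
\end{assumption}

The second is all that the lower bound requires of a lifting.

\begin{assumption}[Stability Assumption]\label{ass:stable}
For every $a\in\C$ with $|1-a|\le1$, the matrix $I-G-a\beta\alpha^\top$ has spectral radius at most $1$.
\end{assumption}

This matrix is the lifted operator of the map $x\mapsto(1-a)x$ on $\R^2\cong\C$. Every nonexpansive lifting therefore satisfies the Stability Assumption \ref{ass:stable}, whichever norm is used on $\H^r$.

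\subsection{Lower Bound}

Throughout this subsection, $C$ denotes positive constants that depend only on $r$. For $b\in\C$ with $\Re b>0$, we consider the test problem
\begin{equation}\label{eq:test}\tag{$\mathrm P_b$}
    \H=\C,\qquad T_\xi x=\frac{x}{1+b}+\xi,\qquad \xi\text{ uniform on }\{-1,1\},\qquad x_0=1 .
\end{equation}
It satisfies the Problem Assumption \ref{ass:problem} with $p=0$, and its variance equals $1$ everywhere. We write $R(b)=\E|Fx_K|^2$ for the error of Algorithm \ref{alg} on \eqref{eq:test}, and set
\[
    a=\frac b{1+b},\qquad M=G+a\beta\alpha^\top,\qquad P_k(s)=\prod_{j=k}^{K-1}(1+\lambda_js),\qquad h_k=\alpha^\top P_k(-M)v .
\]

\begin{lemma}[Residual Identity]\label{lem:identity}
It holds that $R(b)=|ah_0|^2+\sum_{k=0}^{K-1}|h_{k+1}-h_k|^2$.
\end{lemma}
\begin{proof}
The iterates satisfy $z_{k+1}=(I-\lambda_kM)z_k+\lambda_k\xi_k\beta$ with $z_0=v$. Since $Mv=a\beta$, we have $h_{k+1}-h_k=a\lambda_k\alpha^\top P_{k+1}(-M)\beta$. Hence $Fx_K=a\alpha^\top z_K=ah_0+\sum_k\xi_k(h_{k+1}-h_k)$, and the signs $\xi_k$ are independent.
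\end{proof}

As is common in the control-theoretic analysis of algorithms \cite{LRP}, we describe the lifting by a rational function,
\[
    \Psi(s)=1+\alpha^\top(sI+G)^{-1}\beta=\frac{\det(sI+G+\beta\alpha^\top)}{\det(sI+G)}=\prod_{l=1}^r\frac{s-\zeta_l}{s-\eta_l}.
\]
We call the $\zeta_l$ \textit{zeros} and the $\eta_l$ \textit{poles}, without cancelling common factors. One pole equals $0$, because $Gv=0$. We also define
\[
    \phi(s)=\frac1{1+b\Psi(s)}\qquad\text{and}\qquad\Gamma_\varrho=\{s\in\C\colon|1+s|=1+\varrho\}\quad\text{for }\varrho\in(0,1].
\]
The next lemma turns stability into positivity of a real part, in the manner of Dahlquist \cite{Dah}.

\begin{lemma}[Transfer Function]\label{lem:transfer}
Under the Stability Assumption \ref{ass:stable}, the following hold.
\begin{enumerate}
    \item All zeros and poles lie in the disc $|1+s|\le1$, and $\Re\Psi>1/2$ outside this disc.
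    \item Let $W$ be a polynomial, let $|1+s_*|\le1$, and set $\phi_*(s)=s/(s-s_*)$. Then
    \begin{equation}\label{eq:compare}
        \left|\frac{\alpha^\top W(-M)v}{1+b}-W(s_*)\right|\le\frac1{2\pi}\int_{\Gamma_\varrho}\frac{|W(s)|}{|s|}\,|\phi(s)-\phi_*(s)|\,|ds| .
    \end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $|1+s|>1$. By assumption, $sI+G+a'\beta\alpha^\top$ is invertible whenever $|1-a'|\le1$. The choices $a'=0$ and $a'=1$ locate the poles and the zeros. The determinant of this matrix is $\det(sI+G)\,(1+a'(\Psi(s)-1))$, so $1-\Psi(s)\ne1/a'$. As $1/a'$ ranges over all numbers with real part at least $1/2$, the first item follows.

By the Sherman-Morrison formula and $(sI+G)^{-1}v=v/s$,
\[
    \alpha^\top(sI+M)^{-1}v=\frac{1}{s\,(1+a(\Psi(s)-1))}=(1+b)\frac{\phi(s)}s .
\]
The circle $\Gamma_\varrho$ encloses $s_*$ and the spectrum of $-M$. By Cauchy's formula, the two terms on the left of \eqref{eq:compare} equal $\frac1{2\pi\ii}\int_{\Gamma_\varrho}W\phi\,\frac{ds}s$ and $\frac1{2\pi\ii}\int_{\Gamma_\varrho}W\phi_*\frac{ds}s$.
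\end{proof}

A \textit{gap} is an interval $(u,U)$, with $0\le u<U\le+\infty$, that contains the modulus of no zero and no pole. Its \textit{index} is the number of poles of modulus at most $u$, minus the number of such zeros. All moduli are at most $2$, so a gap of positive index has $U\le2$. The maximal gap starting at $0$ is called the \textit{first gap}. For $\Omega>0$, we let
\[
    \psi(\Omega)=\prod_{l=1}^r\frac{\max\{\Omega,|\zeta_l|\}}{\max\{\Omega,|\eta_l|\}} .
\]
This function is continuous and equals $1$ on $[2,+\infty)$. Zeros and poles have nonpositive real parts, so $0<\Psi(\Omega)\le2^r\psi(\Omega)$.

\begin{lemma}[Gaps]\label{lem:gaps}
Under the Stability Assumption \ref{ass:stable}, the following hold.
\begin{enumerate}
    \item For a gap $(u,U)$ of index $n$, there is $\kappa>0$ such that $\psi(\Omega)=\kappa\Omega^{-n}$ on the gap, and such that, for $s\neq0$ with $2u\le|s|\le U/2$,
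    \[
        \Psi(s)=\kappa s^{-n}(1+\epsilon(s))\quad\text{with}\quad|\epsilon(s)|\le C\left(\frac u{|s|}+\frac{|s|}U\right).
    \]
    \item A gap of index at least two satisfies $U\le Cu$.
    \item Apart from the first gap, at most $r-1$ maximal gaps have index one.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
    \item For a zero or pole $\zeta$, write $s-\zeta=s(1-\zeta/s)$ if $|\zeta|\le u$, and $s-\zeta=-\zeta(1-s/\zeta)$ otherwise. Roots of the second kind are negative or come in conjugate pairs, so the product of the factors $-\zeta$ equals the product of their moduli.
    \item If $U/u$ is large enough, there is $s$ of argument $\pi/n\le\pi/2$ with $|\epsilon(s)|<1$. Then $|1+s|>1$ and $\Re\Psi(s)<0$, contradicting Lemma \ref{lem:transfer}.
    \item Distinct maximal gaps of index one have different numbers of poles below them. If this number is one, the only root below the gap is the pole $0$, and the gap is the first one. This leaves the values $2,\ldots,r$. \qedhere
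\end{enumerate}
\end{proof}

Within a gap of index one, the lifting resembles unlifted SKM. Indeed, for $s_*=-b\kappa$ and $s$ as in the first item, we have $\phi(s)=s/(s-s_*-s_*\epsilon(s))$, and therefore
\begin{equation}\label{eq:local}
    |\phi(s)-\phi_*(s)|\le\frac{2|s|\,|s_*\epsilon(s)|}{|s-s_*|^2}\qquad\text{whenever}\quad|s_*\epsilon(s)|\le\tfrac12|s-s_*| .
\end{equation}
Outside the gap, $\phi$ may be large on parts of $\Gamma_\varrho$. We control it on average.

\begin{lemma}[Boundary Estimate]\label{lem:boundary}
Let the Stability Assumption \ref{ass:stable} hold, and let $b=|b|e^{\ii\vartheta}$ with $\cos\vartheta=1/Q$ for some $Q\ge1$. Then, for all $\Omega\ge2\varrho$,
\[
    \frac1\Omega\int_{\Gamma_\varrho\cap\{|s|\le\Omega\}}|\phi(s)-1|\,|ds|\le CQ^{1/4}\left(\min\{1,|b|\psi(\Omega)\}+\frac1Q\right)^{3/4}.
\]
\end{lemma}
\begin{proof}
Outside the disc $|1+s|\le1$, including at infinity, $b\phi=(1/b+\Psi)^{-1}$ has positive real part and modulus at most $1/\Re(1/b)=Q|b|$. Hence
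\[
    f=e^{\ii\vartheta}\phi-\ii\sin\vartheta=e^{\ii\vartheta}(\phi-1)+1/Q
\]
has positive real part there, and $|f|\le2Q$. Since $\Re(b\Psi(\Omega))>0$, we have $|\phi(\Omega)-1|\le\min\{1,|b|\Psi(\Omega)\}$. The claim follows from $|\phi-1|\le|f|+1/Q$, Lemma \ref{lem:positive}, and the length bound in Lemma \ref{lem:arcs}.
\end{proof}

The main argument is a dichotomy. A long gap of index one makes $(h_k)$ oscillate, which creates variance. If there is no long gap, then $\psi$ stays small, and the algorithm makes little progress on a slow rotation.

\begin{theorem}[Lower Bound for Every Lifting]\label{thm:lower}
For every $r\ge1$ there is $c_r>0$ with the following property. For every $K\ge1$ and every $r$-fold lifting satisfying the Stability Assumption \ref{ass:stable}, there are $b_1,b_2$ with positive real parts such that, for all $\lambda_0,\ldots,\lambda_{K-1}\in[0,1]$,
\[
    \max\{R(b_1),R(b_2)\}\ge c_rK^{-1+\frac1{2r}} .
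\]
The same statement holds with right-hand side $cK^{-1/2}$, where $c>0$ depends on the lifting but not on $K$.
\end{theorem}
\begin{proof}
Take $Q=K^{1/(4r)}$ for the first claim and $Q=K^{1/4}$ for the second, and let $\vartheta=\arccos(1/Q)$. We choose $\delta\in(0,1/4]$ small in terms of $r$, and then $K$ large in terms of $r$ and $\delta$. Smaller horizons follow by appending zero parameters and decreasing the constant. Let $t=\max\{1,\sum_k\lambda_k\}\le K$.

We use two elementary bounds. Let $\ell\geq1$ and $\sum_{j\ge k}\lambda_j\le\ell$. Since $|1+\lambda s|\le1-\lambda+\lambda|1+s|$,
\begin{equation}\label{eq:Pupper}
    |P_k|\le e\quad\text{on }\Gamma_{1/\ell}.
\end{equation}
If $s_*=-\omega e^{\ii\vartheta}$ with $0\le\omega\le2/Q$, then $|1+s_*|^2=1-2\omega/Q+\omega^2$ and $|1+\lambda s_*|\ge1-\lambda\omega/Q$, so that
\begin{equation}\label{eq:Plower}
    |1+s_*|\le1\qquad\text{and}\qquad|P_k(s_*)|\ge1-\ell\omega/Q .
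\end{equation}

\medskip\noindent\textit{Case 1: for some $u\ge1/t$, the interval $(u,Q^2u)$ is a gap of index one.} We take the largest such $u$, which does not depend on $(\lambda_k)$. As $u\le2/Q^2$, we have $t=\sum_k\lambda_k$. With $\kappa$ from Lemma \ref{lem:gaps}, set
\[
    \omega=Qu\le2/Q,\qquad b=b_1=\frac\omega\kappa e^{\ii\vartheta},\qquad s_*=-b\kappa .
\]
Since $1\le\delta/u\le t$, there is $k_0$ with $\ell=\sum_{k\ge k_0}\lambda_k\in[\delta/u,2\delta/u]$. In particular, $\omega\ell\ge\delta Q\ge2$. By \eqref{eq:Plower}, $|P_k(s_*)|\ge1/2$ for $k\ge k_0$. We consider the polynomial
\[
    W(s)=\sum_{k=k_0}^{K-1}\frac{P_{k+1}(s)-P_k(s)}{P_k(s_*)}=\frac s{s-s_*}\left(1-\frac{P_{k_0}(s)}{P_{k_0}(s_*)}\right).
\]
The sum telescopes because its $k$-th term equals $\frac s{s-s_*}\big(\frac{P_{k+1}(s)}{P_{k+1}(s_*)}-\frac{P_k(s)}{P_k(s_*)}\big)$. The first expression, the Cauchy-Schwarz inequality and Lemma \ref{lem:identity} give
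\begin{equation}\label{eq:CS}
    |\alpha^\top W(-M)v|\le2\sum_{k}|h_{k+1}-h_k|\le2\sqrt{KR(b_1)} .
\end{equation}
Moreover, $W(s_*)=-s_*\sum_{k\ge k_0}\lambda_k/(1+\lambda_ks_*)$ and $\Re\frac1{1+\lambda_ks_*}\ge\frac12$, so $|W(s_*)|\ge\omega\ell/2$.

We apply \eqref{eq:compare} on $\Gamma_{1/\ell}$. On this circle, $|s-s_*|\ge1/\ell$, and $|W(s)/s|\le7/|s-s_*|$ by \eqref{eq:Pupper}. We split the integral in two.
\begin{enumerate}
    \item[(a)] Where $|s-s_*|\le\omega/2$, Lemma \ref{lem:gaps} gives $|s_*\epsilon(s)|\le C\omega/Q=Cu\le2C\delta/\ell$. For small $\delta$, Equation \eqref{eq:local} applies, and the integrand is at most $C\omega u|s-s_*|^{-3}$. By Lemma \ref{lem:arcs}, this part contributes at most $C\omega u\ell^2\le2C\delta\omega\ell$.
    \item[(b)] Elsewhere, $|\phi_*-1|\le2$ and $|s-s_*|\ge\max\{|s|,\omega\}/3$. We cover this part by the set $|s|\le\omega$ and the annuli $\Omega/2<|s|\le\Omega$ with $\Omega=2^j\omega$, $j\ge1$. As $\omega\ge1/K$, at most $C\log K$ of these meet the circle. Since $\omega\ge2/\ell$, Lemmas \ref{lem:boundary} and \ref{lem:arcs} show that each contributes at most $CQ^{1/4}$.
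\end{enumerate}
Using $|1+b|\ge1$, we conclude that, for small $\delta$ and large $K$,
\[
    2\sqrt{KR(b_1)}\ge\left(\tfrac12-C\delta\right)\omega\ell-CQ^{1/4}\log K\ge\frac{\delta Q}8 .
\]
Hence $R(b_1)\ge\delta^2Q^2/(256K)$, which proves both claims in this case.

\medskip\noindent\textit{Case 2: there is no such gap.} Let $U_0$ be the right endpoint of the first gap if that gap has index one, and let $U_0=0$ otherwise. Set $U=\max\{U_0,1/t\}$. Then $U\le2$, and $Ut<Q^2$ by the hypothesis of this case. We claim that
\[
    \psi\le S\quad\text{on }[U,+\infty),\qquad\text{with }S=CQ^{2r-2}\ge1 .
\]
Indeed, as $\Omega$ decreases from $2$ to $U$, the function $\psi$ grows only along gaps of positive index. By Lemma \ref{lem:gaps}, those of index at least two contribute a total factor of at most $C$. At most $r-1$ maximal gaps of index one are met, and each contributes a factor below $Q^2$, since $U\ge1/t$. For the second claim of the theorem, we use $S=\sup_{\Omega>U_0}\psi(\Omega)$ instead. This number depends only on the lifting, and is finite because the first gap has index at most one.

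Set $b=b_2=\delta e^{\ii\vartheta}/(QS)$. If $U_0>1/t$, let $s_*=-b\kappa$, where $\kappa=U\psi(U)\le US$ is the constant of the first gap. Otherwise, let $s_*=0$. In both situations, $\omega=|s_*|\le\delta U/Q$, and \eqref{eq:Plower} gives $|P_0(s_*)|\ge1-\delta$.

We apply \eqref{eq:compare} with $W=P_0$ on $\Gamma_{1/t}$, where $|P_0|\le e$ and $|s-s_*|\ge1/t$.
\begin{enumerate}
    \item[(a)] The part where $|s|\le U/2$ is empty unless $U_0>1/t$. On it, Lemma \ref{lem:gaps} with $u=0$ gives
    \[
        |s_*\epsilon(s)|\le\frac{C\omega}{U}\,(\omega+|s-s_*|)\le\frac{C\delta^2}t+\frac CQ|s-s_*|\le\frac12|s-s_*| .
    \]
    By \eqref{eq:local}, the integrand is at most $C\delta^2t^{-1}|s-s_*|^{-2}+CQ^{-1}|s-s_*|^{-1}$. By Lemma \ref{lem:arcs}, this part contributes at most $C\delta^2+CQ^{-1}\log K$.
    \item[(b)] Where $|s|>U/2$, we have $|\phi_*-1|\le C/Q$. This part is covered by at most $C\log K$ annuli $\Omega/4<|s|\le\Omega$ with $\Omega=2^jU$, $j\ge1$. For these, $\Omega\ge2/t$ and $|b|\psi(\Omega)\le1/Q$. By Lemmas \ref{lem:boundary} and \ref{lem:arcs}, each contributes at most $CQ^{-1/2}$.
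\end{enumerate}
For small $\delta$ and large $K$, it follows that $|h_0|\ge|1+b|/2$. Lemma \ref{lem:identity} then yields
\[
    R(b_2)\ge|ah_0|^2\ge\frac{|b|^2}4=\frac{\delta^2}{4Q^2S^2}.
\]
This has order $Q^{2-4r}=K^{-1+\frac1{2r}}$ for the first claim, and order $K^{-1/2}$ for the second.
\end{proof}

\begin{remark}
The two test problems do not depend on $(\lambda_k)$, and stopping early amounts to setting the remaining parameters to zero. Averaging $R(b_1)+R(b_2)$ therefore extends the theorem, with half the constant, to a random output index chosen independently of the samples and the problem, as in \cite{CCP}. The theorem also covers minibatches of prescribed sizes $n_k$, with $K$ the total number of samples. The $k$-th term of the sum in Lemma \ref{lem:identity} is then divided by $n_k$, and \eqref{eq:CS} remains valid.
\end{remark}

\subsection{Upper Bound}

The preceding proof suggests spacing the poles by factors of $Q^2$. Given $Q\ge2$, we set $g_l=Q^{-2l}$ for $1\le l<r$ and $g_r=0$, and define
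\begin{equation}\label{eq:lifting}
    (\bF_\xi z)^l=g_lz^l+\frac1{2r}F_\xi(z^1+\cdots+z^r)\quad\text{for }l=1,\ldots,r .
\end{equation}
This is the lifting with $G=\operatorname{diag}(g_1,\ldots,g_r)$, $\alpha=(1,\ldots,1)$, $\beta=\alpha/(2r)$ and $v=(0,\ldots,0,1)$. Its last block shows that
\begin{equation}\label{eq:certificate}
    \|F(\alpha^\top z)\|\le2r\|\bF z\|\qquad\text{and}\qquad\Fix(\bT)=\{vp\colon p\in\Fix(T)\}.
\end{equation}
Geometrically spaced regularization weights go back to Allen-Zhu \cite{AZ}. Here they all act at once, within a single operator that has exactly the right fixed points. We equip $\H^r$ with the product norm, and write $\|z\|_G^2=\sum_lg_l\|z^l\|^2$.

\begin{lemma}[Properties of the Lifting]\label{lem:structure}
Let the Problem Assumption \ref{ass:problem} hold. For $y,y'\in\H^r$, set $w=\bF y-\bF y'$. Then
\begin{align}
    \langle w,y-y'\rangle&\ge\max\left\{\tfrac12\|w\|^2,\|y-y'\|_G^2\right\},\label{eq:coco}\\
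    \|w\|&\le\sqrt{r/g_l}\,\|w\|_G+\sqrt{2rg_l}\,\|y-y'\|_G\quad\text{for }1\le l<r.\label{eq:interp}
\end{align}
The same holds for $\bF_\xi$ whenever $T_\xi$ is nonexpansive. In particular, the lifting \eqref{eq:lifting} is nonexpansive.
\end{lemma}
\begin{proof}
Let $f=F(\alpha^\top y)-F(\alpha^\top y')$. Nonexpansiveness of $T$ is equivalent to $\frac12$-cocoercivity of $F$, so
\[
    \langle w,y-y'\rangle\ge\|y-y'\|_G^2+\frac1{4r}\|f\|^2 .
\]
Since $g_l\le1$, we also have $\|w\|^2\le2\|y-y'\|_G^2+\frac1{2r}\|f\|^2$, and \eqref{eq:coco} follows. For $j\le l$, it holds that $\|w^j\|\le g_l^{-1/2}\|w\|_G$. For $j>l$,
\[
    \|w^j-w^l\|=\|g_j(y-y')^j-g_l(y-y')^l\|\le\sqrt{2g_l}\,\|y-y'\|_G .
\]
Each of the $r$ blocks of $w$ thus has norm at most $g_l^{-1/2}\|w\|_G+\sqrt{2g_l}\|y-y'\|_G$, which gives \eqref{eq:interp}. The argument for $\bF_\xi$ is identical.
\end{proof}

We now choose the parameters. As in \cite{JNN}, the relaxation parameter is constant on each of a sequence of stages. For $K\ge16^{r+1}r^9$, let
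\begin{equation}\label{eq:params}
    Q=\left(\frac K{16r^9}\right)^{\frac1{4r}}\ge2,\qquad m=\lfloor\log_2Q\rfloor,\qquad q=Q^{1/m}\in[2,4).
\end{equation}
For $j=0,\ldots,rm-1$, let $i(j)\in\{0,\ldots,m-1\}$ be the remainder of $j$ modulo $m$, and set
\begin{equation}\label{eq:stages}
    t_j=r^3q^{2j},\qquad\nu_j=q^{-i(j)}+q^{i(j)-m},\qquad n_j=\left\lfloor\frac{K\nu_j}{6r^2}\right\rfloor .
\end{equation}
\textit{Stage $j$} consists of $2r$ \textit{rounds}, each made of $n_j$ iterations with relaxation parameter $t_j/n_j$. The stages are run in the order $j=rm-1,\ldots,0$. Summing geometric series shows that
\begin{equation}\label{eq:weights}
    \sum_j\nu_j\le3r,\qquad\sum_j\sqrt{\nu_j}\le7r,\qquad\prod_j\left(1+\frac4{rq^{i(j)}}\right)\le e^8 .
\end{equation}
The stages thus use at most $K$ iterations, and we set any remaining parameters to zero. Since $\nu_j\ge1/Q$, we have $K\nu_j\ge6r^2$, and hence $n_j\ge K\nu_j/(12r^2)$. Let $\Sigma_j$ be the sum of the squared parameters of stage $j$. Using $\nu_j\ge q^{j-rm}$, we obtain
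\begin{equation}\label{eq:squares}
    \Sigma_j=\frac{2rt_j^2}{n_j}\le\frac{24r^3t_j^2}{K\nu_j}\qquad\text{and}\qquad\sum_j\Sigma_j\le\frac{24r^9Q^{4r}}{7K}\le\frac14 .
\end{equation}
In particular, $\lambda_k\le1/2$ for all $k$.

The next lemma compares two noiseless runs. It shows that one stage almost erases the effect of a displacement on the residual.

\begin{lemma}[Smoothing Inequality]\label{lem:smoothing}
Let the Problem Assumption \ref{ass:problem} hold. Let $(y_k)$ and $(y_k')$ follow the recursion $y\mapsto y-\lambda\bF y$ through stage $j$, where $\lambda=t_j/n_j$. Set $d=\|y_0-y_0'\|$ and $\rho'=\|\bF y_0'\|$. At the end of the stage,
\[
    \|\bF y_{2rn_j}\|\le\left(1+\frac4{rq^{i(j)}}\right)\rho'+\frac{3r^2Q\nu_j}{t_j}\,d .
\]
\end{lemma}
\begin{proof}
Write $w_k=\bF y_k$ and $w_k'=\bF y_k'$. By \eqref{eq:coco} and $\lambda\le1/2$,
\[
    \|y_{k+1}-y_{k+1}'\|^2\le\|y_k-y_k'\|^2-\lambda\langle w_k-w_k',y_k-y_k'\rangle .
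\]
Summing and using \eqref{eq:coco} again gives
\begin{equation}\label{eq:diss1}
    \sum_k\lambda\|y_k-y_k'\|_G^2\le d^2\qquad\text{and}\qquad\sum_k\lambda\|w_k-w_k'\|^2\le2d^2 .
\end{equation}
Applying \eqref{eq:coco} to the pair $y_{k+1},y_k$, whose difference is $-\lambda w_k$, we get
\begin{equation}\label{eq:diss2}
\begin{aligned}
    \|w_{k+1}\|^2-\|w_k\|^2&=\|w_{k+1}-w_k\|^2-\tfrac2\lambda\langle w_{k+1}-w_k,y_{k+1}-y_k\rangle\\
    &\le-\tfrac1\lambda\langle w_{k+1}-w_k,y_{k+1}-y_k\rangle\le-\lambda\|w_k\|_G^2 .
\end{aligned}
\end{equation}
The same holds for $(w_k')$. In particular, both residuals are nonincreasing.

Consider one round, and let $\rho'+X$ and $\rho'+X^+$ be the values of $\|w_k\|$ at its start and its end. The parameters of the round sum to $t_j$. Monotonicity and Minkowski's inequality, with sums over the round, give
\[
    \sqrt{t_j}\,(\rho'+X^+)\le\Big(\sum_k\lambda\|w_k\|^2\Big)^{1/2}\le\sqrt{t_j}\,\rho'+\Big(\sum_k\lambda\|w_k-w_k'\|^2\Big)^{1/2}.
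\]
By \eqref{eq:diss1}, the last term is at most $\sqrt2\,d$. By \eqref{eq:interp}, \eqref{eq:diss1} and \eqref{eq:diss2}, it is also at most $\sqrt{r/g_l}\,(X+2\rho')+\sqrt{2rg_l}\,d$, for every $1\le l<r$. Set $\chi_l=q^j/Q^l$ and $\Delta=\sqrt2\,r^2d/t_j$. As $t_j=r^3\chi_0^2$ and $g_lt_j=r^3\chi_l^2$, these bounds imply
\begin{equation}\label{eq:round}
    X^+\le\chi_0\Delta\qquad\text{and}\qquad X^+\le\frac{X+2\rho'}{r\chi_l}+\chi_l\Delta\quad\text{for }1\le l<r .
\end{equation}

Let $L=\lfloor j/m\rfloor\le r-1$, so that $\chi_l\ge\chi_L=q^{i(j)}\ge1$ for $l\le L$. We show by induction on $l\le L$ that, after $2l+1$ rounds,
\[
    \|w_k\|-\rho'\le X_l:=\frac{4\rho'}{r\chi_l}+2\left(\chi_l+\frac Q{\chi_l}\right)\Delta .
\]
For $l=0$, this follows from the first bound in \eqref{eq:round}. For $l\ge1$, we have $r\ge2$, and two applications of the second bound give
\[
    \|w_k\|-\rho'\le\frac{X_{l-1}}{4\chi_l^2}+\frac{3\rho'}{r\chi_l}+\frac32\chi_l\Delta .
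\]
Since $\chi_{l-1}=Q\chi_l$, it holds that $X_{l-1}\le4\rho'/(r\chi_l)+4Q\chi_l\Delta$, so the right-hand side is at most $X_l$. The lemma follows, because $2L+1\le2r$ and $\chi_L+Q/\chi_L=Q\nu_j$.
\end{proof}

We handle the noise with noiseless ghost sequences, as in \cite{CCP,TCS}, starting a new one at every stage.

\begin{theorem}[Matching Last-Iterate Bound]\label{thm:upper}
Let the Problem Assumption \ref{ass:problem} hold, and let $r\ge1$ and $K\ge16^{r+1}r^9$. Run Algorithm \ref{alg} with the nonexpansive lifting \eqref{eq:lifting} and the parameters \eqref{eq:params}--\eqref{eq:stages}. Then, for an absolute constant $C_0$,
\[
    \E\|Fx_K\|^2\le4r^2\,\E\|\bF z_K\|^2\le C_0\,r^{11}\left(\|x_0-p\|^2+\sigma_*^2\right)K^{-1+\frac1{2r}} .
\]
\end{theorem}
\begin{proof}
The first inequality is \eqref{eq:certificate}. In this proof, $C$ denotes absolute constants. Let $z_*=vp$ and $V=3(\|x_0-p\|^2+\sigma_*^2)$, and note that $\E\|\bF_\xi z_*\|^2\le\sigma_*^2$ and $\|z_0-z_*\|=\|x_0-p\|$.

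We first bound the noise along the run. By \eqref{eq:coco} for $\bF_\xi$, every $z$ satisfies $\E\|\bF_\xi z\|^2\le4\langle\bF z,z-z_*\rangle+2\sigma_*^2$. Since $\lambda_k\le1/2$, this gives $\E\|z_{k+1}-z_*\|^2\le\E\|z_k-z_*\|^2+2\lambda_k^2\sigma_*^2$. The variance of $\bT_\xi z$ is at most $\E\|\bT_\xi z-z_*\|^2\le2\|z-z_*\|^2+2\sigma_*^2$, as in \cite[Lemma 2.4]{CCP}. With \eqref{eq:squares}, we deduce that $\E\|(\bT_{\xi_k}-\bT)z_k\|^2\le V$ for all $k$.

Let $(y_k^{(j)})$ be the noiseless sequence that coincides with $(z_k)$ at the start of stage $j$ and uses the same parameters afterwards. The noise is conditionally centered and $I-\lambda_k\bF$ is nonexpansive, so
\[
    \E\|z_{k+1}-y_{k+1}^{(j)}\|^2\le\E\|z_k-y_k^{(j)}\|^2+\lambda_k^2V .
\]
At the end of stage $j$, this mean-square distance is thus at most $V\Sigma_j$. Let $\rho_j$ be the value of $(\E\|\bF y_k^{(j)}\|^2)^{1/2}$ at that time.

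For the first stage, $j=rm-1$, we apply Lemma \ref{lem:smoothing} with $y_k'\equiv z_*$. Since $t_j\ge r^3Q^{2r}/16$ and $\nu_j\le2$,
\[
    \rho_{rm-1}\le Cr^{-1}Q^{1-2r}\|x_0-p\|\le Cr^{7/2}Q\sqrt{V/K} .
\]
For every later stage $j$, we apply the lemma pathwise to $y^{(j)}$ and $y^{(j+1)}$, and take $L^2$ norms. As $t_{j+1}\le16t_j$ and $\nu_{j+1}\ge\nu_j/4$, Equation \eqref{eq:squares} yields
\[
    \rho_j-\left(1+\frac4{rq^{i(j)}}\right)\rho_{j+1}\le\frac{3r^2Q\nu_j}{t_j}\sqrt{V\Sigma_{j+1}}\le Cr^{7/2}Q\sqrt{\nu_jV/K} .
\]
By \eqref{eq:weights}, it follows that $\rho_0\le Cr^{9/2}Q\sqrt{V/K}$. Finally, $\bF$ is $2$-Lipschitz and $\Sigma_0\le24r^9/K$, so
\[
    \left(\E\|\bF z_K\|^2\right)^{1/2}\le\rho_0+2\sqrt{V\Sigma_0}\le Cr^{9/2}Q\sqrt{V/K}.
\]
The result follows from $Q^2\le K^{1/(2r)}$.
\end{proof}

\begin{corollary}[Optimal Rate of $r$-fold Liftings]
Let $\mathcal R_r(K)$ be the infimum, over nonexpansive $r$-fold liftings and relaxation parameters, of the supremum of $(\E\|Fx_K\|^2)^{1/2}$ over all problems satisfying the Problem Assumption \ref{ass:problem} with $\|x_0-p\|\le1$ and $\sigma_*\le1$. As $K\to\infty$,
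\begin{enumerate}
    \item $\mathcal R_r(K)=\Theta\big(K^{-\frac12+\frac1{4r}}\big)$ for every fixed $r\ge1$, and
    \item $\mathcal R_r(K)=\mathcal O\big(\log(K)^{11/2}K^{-1/2}\big)$ for $r=\lfloor\frac18\log_2K\rfloor$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first item combines Theorems \ref{thm:lower} and \ref{thm:upper}. For the second, the condition $K\ge16^{r+1}r^9$ holds for large $K$, and $K^{1/(2r)}$ is bounded.
\end{proof}

\section{Special Cases}\label{sec:special}

We first apply the lower bound to two familiar two-fold liftings. We then apply the upper bound to the splitting method of \cite{CCP}.

\subsection{Anchoring and Inertia}

For $\mu\in[0,1]$, running SKM on the anchored operators $(1-\mu)T_\xi+\mu x_0$ amounts to Algorithm \ref{alg} with
\[
    G=\begin{pmatrix}\mu&-\mu\\0&0\end{pmatrix},\qquad\alpha=(1,0),\qquad\beta=(1-\mu,0),\qquad v=(1,1).
\]
The matrix in the Stability Assumption \ref{ass:stable} has eigenvalues $(1-\mu)(1-a)$ and $1$, so the assumption holds.

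The inertial iteration with constant parameters $\theta$ and $\gamma$ reads
\[
    x_k=y_k+\theta(y_k-y_{k-1}),\qquad y_{k+1}=x_k-\gamma F_{\xi_k}x_k,\qquad y_{-1}=y_0 .
\]
It is Algorithm \ref{alg} with $z_k=(y_k,y_{k-1})$, $\lambda_k\equiv1$ and
\[
    G=\begin{pmatrix}-\theta&\theta\\-1&1\end{pmatrix},\qquad\alpha=(1+\theta,-\theta),\qquad\beta=(\gamma,0),\qquad v=(1,1).
\]
We call $(\theta,\gamma)$ \textit{admissible} if the noiseless iterates are bounded for every linear nonexpansive map of the plane and every pair $(y_{-1},y_0)$. This implies the Stability Assumption \ref{ass:stable}. Theorem \ref{thm:lower} therefore gives the following.

\begin{corollary}[Application to Anchoring and Inertia]
There is an absolute constant $c>0$ such that the following holds for every $K\ge1$. Consider the anchored method with any constant $\mu\in[0,1]$ and any $(\lambda_k)\subset[0,1]$, or the inertial method with any constant admissible $(\theta,\gamma)$. Then $\E|Fx_K|^2\ge cK^{-3/4}$ on some problem \eqref{eq:test}.
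\end{corollary}

The parameters may depend on $K$. Anchoring weights or inertial parameters that vary during the run are not covered.

\subsection{Stochastic Lifted Three-Operator Splitting}

Consider the inclusion $0\in Ax+Bx+\E[C_\xi x]$, where $A$ and $B$ are maximally monotone, and the $C_\xi$ are $\tau$-cocoercive and integrable in $\xi$. Assume it has a solution at which $C_\xi$ has finite variance. For a step-size in $(0,2\tau)$, \cite[Section 3.3]{CCP} constructs operators $\mathcal T_\xi$ on $\H^2$ that satisfy the Problem Assumption \ref{ass:problem}, and such that the fixed points of $\mathcal T=\E[\mathcal T_\xi]$ encode the solutions. Theorem \ref{thm:upper} applies to them directly.

\begin{corollary}[Application to Three-Operator Splitting]
In this setting, fix $r\ge1$, and run Algorithm \ref{alg} on $\mathcal T_\xi$ with the horizon-dependent choices \eqref{eq:lifting}, \eqref{eq:params} and \eqref{eq:stages}. Then
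\[
    \E\|\mathcal Tx_K-x_K\|=\mathcal O\big(K^{-\frac12+\frac1{4r}}\big).
\]
\end{corollary}

The method stores $2r$ vectors of $\H$. Each iteration evaluates one resolvent of $A$, one resolvent of $B$ and one sample $C_\xi$, exactly as in \cite{CCP}, where the last-iterate bound is $\mathcal O(K^{-1/6})$.

\section{Conclusion}

Among nonexpansive linear liftings with $r$ vectors and one oracle call per iteration, the best root-mean-square residual that SKM can guarantee at its query point has order $K^{-\frac12+\frac1{4r}}$. Every additional vector improves the exponent, provided that the lifting is tuned to the horizon, and no bounded number of vectors reaches $1/2$. The lower bound uses bounded additive noise, while the upper bound only uses the variance at one fixed point. The weaker variance assumption of \cite{CCP} therefore leaves the optimal exponent unchanged for every $r$.

\paragraph{Outlook.} Our lower bound does not cover outputs other than the query point, such as averages of the iterates, nor relaxation parameters chosen adaptively. We have also not optimized the dependence on $r$, and do not know the smallest lifting that attains $K^{-1/2}$ up to logarithmic factors.

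\appendix

\section{Auxiliary Results}\label{sec:aux}

Both results concern the circles $\Gamma_\varrho=\{|1+s|=1+\varrho\}$ with $\varrho\in(0,1]$, and $C$ denotes absolute constants.

\begin{lemma}\label{lem:arcs}
The part of $\Gamma_\varrho$ inside a disc of radius $\Omega$ has length at most $2\pi\Omega$. Moreover, if $|1+s_*|\le1$, then
\[
    \int_{\Gamma_\varrho}\frac{|ds|}{|s-s_*|}\le C\log\frac2\varrho\qquad\text{and}\qquad\int_{\Gamma_\varrho}\frac{|ds|}{|s-s_*|^n}\le C\varrho^{1-n}\quad\text{for }n=2,3 .
\]
\end{lemma}
\begin{proof}
That part lies on the boundary of a convex subset of the disc, whose perimeter is at most $2\pi\Omega$. On $\Gamma_\varrho$, we have $\varrho\le|s-s_*|\le3$. The set where $2^j\varrho\le|s-s_*|<2^{j+1}\varrho$ contributes at most $4\pi(2^j\varrho)^{1-n}$ to the integral with exponent $n$, and it remains to sum over $j$.
\end{proof}

The second is a local form of the classical fact that analytic functions with positive real part belong to the Hardy spaces of exponent less than one \cite{Dur}.

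\begin{lemma}\label{lem:positive}
Let $f$ be analytic on $\{|1+s|>1\}\cup\{\infty\}$, with $\Re f>0$ and $|f|\le N$. Then, for $\Omega\ge2\varrho$,
\[
    \int_{\Gamma_\varrho\cap\{|s|\le\Omega\}}|f(s)|\,|ds|\le C\,\Omega\,N^{1/4}|f(\Omega)|^{3/4}.
\]
\end{lemma}
\begin{proof}
The function $H=\Re(f^{3/4})$ is harmonic, including at infinity, and satisfies $H\ge\cos(3\pi/8)|f|^{3/4}$. The Poisson formula for the exterior of $\Gamma_\varrho$ reads
\[
    H(\Omega)=\int_{\Gamma_\varrho}\frac{(1+\Omega)^2-(1+\varrho)^2}{2\pi(1+\varrho)|s-\Omega|^2}\,H(s)\,|ds| .
\]
The numerator is at least $(1+\varrho)\Omega$, so the kernel is at least $1/(8\pi\Omega)$ where $|s|\le\Omega$. We conclude using $|f|\le N^{1/4}|f|^{3/4}$ and $H(\Omega)\le|f(\Omega)|^{3/4}$.
\end{proof}

\end{document}
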